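\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\cP}{\mathcal{P}_0}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\Sg}{Sign}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Optimal power of high-dimensional independence tests for heterogeneous observations}
\author{Claude}
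\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well the independence of $p$ variables can be tested from $n$ observations when each of the $np$ entries may have its own unknown distribution. The null hypothesis is the one under which Shevade and Bhattacharjee studied Kendall's correlation matrix: the entries are independent, and of two entries in a row, each is equally likely to exceed the other. Against a weak common factor in symmetric heterogeneous noise we find the sharp detection threshold. It is the same as if all $np$ marginal distributions were known. Below the threshold, for finitely many noise types, we compute the exact limiting power of the best valid test. For identically distributed noise, allowing heterogeneity under the null costs nothing if and only if the noise is logistic. For Gaussian noise it costs at most a fraction $(1-3/\pi)^4$ of the information.

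We also show that corrected and studentized traces of powers of Kendall's matrix are asymptotically independent standard normal variables under this null, for any growth of $p$ and $n$. This gives tests that need no estimate of any distribution, and we compute their local power.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Rank correlations are a standard tool for detecting dependence among many heavy-tailed variables. Let $X=(X_{ki})$ be a $p\times n$ data matrix whose rows are variables and whose columns are observations, and put $s_{kij}=\Sg(X_{ki}-X_{kj})$, with $\Sg(0)=0$. Kendall's correlation matrix $\bT$ has entries
\[
T_{kl}=\frac1{n(n-1)}\sum_{i\ne j}s_{kij}s_{lij}.
\]
For i.i.d.\ continuous observations with independent components, its limiting spectral distribution was found by Bandeira, Lodhia and Rigollet \cite{BLR}, the law of its largest eigenvalue by Bao \cite{Bao}, and the fluctuations of its linear spectral statistics by Li, Wang and Li \cite{LWL}. Sum and maximum tests were developed in \cite{LD,HCL}, and D\"ornemann, Fleermann and Heiny \cite{DFH} obtained the limiting spectrum in the presence of ties. All of these works assume identically distributed observations. A single Kendall coefficient of heterogeneous data is studied in \cite{HQ,Ste}.

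Shevade and Bhattacharjee \cite{SB} replaced identical distribution by the balance condition $\bP(X_{ki}>X_{kj})=\bP(X_{ki}<X_{kj})$. It holds, for instance, when the entries of a row are symmetric about a common unknown centre, with arbitrary scales and shapes. They found the limiting spectral distribution when $p/n\to0$. The limit depends on the unknown laws, and in their simulations a test calibrated for i.i.d.\ data rejects a true null hypothesis up to $77\%$ of the time. They suggest a heuristic calibration through clustering of the entries. They leave open the construction of a rigorous test and the determination of the smallest detectable signal.

We address both questions through a more basic one: \emph{what is the largest power of any test that is valid for all independent balanced arrays?} The alternative is a weak common factor, the rank-one form of the additive alternatives in \cite{SB}. Let $\bA$ be the suitably scaled matrix of the Fisher informations of the noise entries. Theorem~\ref{thm:threshold} shows that consistent detection is possible exactly when $\liminf\|\bA\|\ge1$, which is also the threshold when all marginal laws are known. Our main result, Theorem~\ref{thm:power}, shows that below the threshold the optimal power at level $\alpha$ is
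\[
\Phi\Big(\sqrt{\Lambda(\bA)-\Lambda(\bB)}-z_\alpha\Big)+o(1),\qquad
\Lambda(\bM)=-\tfrac12\log\det(I-\bM\bM^\top)-\tfrac12\tr(\bM\bM^\top).
\]
Here $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The matrix $\bB$ records the information left in each score after its regression on the Hoeffding projections of the signs $s_{kij}$. Thus the covariance matrices $\bG_{k,i}$ of these projections, which describe the spectrum of $\bT$ in \cite{SB}, also limit the power of every valid test, whether or not it uses ranks. Theorems~\ref{thm:null} and \ref{thm:kendall} give the null law and the local power of fully data-driven tests built from $\bT$.

The closest results on optimal power concern a null law that is known, or known up to scale. Onatski, Moreira and Hallin \cite{OMH}, El Alaoui and Jordan \cite{EJ}, and Banerjee and Ma \cite{BM} found the limit of the likelihood ratio in Gaussian spiked models; see \cite{PWBM,JCL,CL} for further work, including non-Gaussian noise. Matrices of Fisher informations govern low-rank estimation in known inhomogeneous noise \cite{GKKZ}, and \cite{BCLL} detects spikes under an unknown variance profile by asymmetrization. The term $\Lambda(\bA)$ is what this literature leads one to expect. We obtain it by Janson's second moment method \cite{Jan} and the bipartite signed cycles of \cite{BM}.

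What is new is the term $\Lambda(\bB)$, together with the proof that nothing more is lost. For the upper bound we construct a mixture of exactly balanced arrays that itself carries a hidden factor. The construction uses projection of scores, as in semiparametric theory \cite{BKRW}. For the lower bound we subtract two sums of signed cycles. The difference has mean zero under every null law, but its distribution is easy to analyse under only one of them. Lemma~\ref{lem:guard} turns such a statistic into a test that is valid for the whole null, with no asymptotic loss of power.

Throughout, $p=p(n)\to\infty$ as $n\to\infty$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_q$ is the $L^q$ norm. All proofs are in Section~\ref{sec:proofs}.

\section{Convergence of cycle statistics}\label{sec:null}

\noindent The null hypothesis consists of the first two assumptions of \cite{SB}.
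\vskip 3pt
\noindent\textbf{Assumption 1}: The entries of $X$ are independent.
\vskip 3pt
\noindent\textbf{Assumption 2}: $\bE s_{kij}=0$ for all $k,i,j$.
\vskip 3pt
\noindent Let $\cP$ be the set of all laws of $X$ that satisfy both. For Theorem~\ref{thm:null} only, we exclude arrays in which almost all comparisons are ties.
\vskip 3pt
\noindent\textbf{Assumption 3}: $\liminf p^{-1}\bE\tr(\bT)>0$.
\vskip 3pt
\noindent With $F_{kj}$ the distribution function of $X_{kj}$, define as in \cite{SB}
\[
Y_{k,i,j}=F_{kj}(X_{ki})+F_{kj}(X_{ki}-)-1,\qquad
\bG_{k,i}=\big(\bE Y_{k,i,j}Y_{k,i,j'}\big)_{j,j'\le n}.
\]
Under $\cP$ all $Y_{k,i,j}$ are centred, including those with $j=i$. For $r\ge2$ let
\begin{equation}\label{eq:U}
U_r=\Big(\frac np\Big)^{r/2}\frac{(n-2r)!}{n!}
\sum_{k_1,\dots,k_r}^{*}\ \sum_{i_1,j_1,\dots,i_r,j_r}^{*}\ \prod_{a=1}^r s_{k_ai_aj_a}\,s_{k_{a+1}i_aj_a},
\end{equation}
where $k_{r+1}=k_1$ and a star means that the indices are distinct. Up to a factor tending to one, $U_r$ is $\tr(\sqrt{n/p}\,\bT)^r$ with all terms that contain a repeated index deleted. The deletion removes the unknown centring. Define the $p\times p$ matrices $\bV$ and $\hat\bV$ by
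\[
V_{kl}=\frac4{pn^3}\sum_i\tr(\bG_{k,i}\bG_{l,i}),\qquad
\hat V_{kl}=\mathbf 1\{k\ne l\}\,\frac4{pn}\sum_i\Big(\frac1n\sum_js_{kij}s_{lij}\Big)^2,
\]
and put $Z_r=U_r/\{2r\tr(\hat\bV^r)\}^{1/2}$, with $Z_r=0$ if the denominator vanishes.

\begin{theorem}\label{thm:null}
Suppose Assumptions 1--3 hold. For every fixed $R\ge2$, and with no restriction on $p/n$, the vector $(Z_2,\dots,Z_R)$ converges in distribution to a standard normal vector.
\end{theorem}

\begin{remark}
For any unit vector $(a_r)$, rejecting when $\sum_ra_rZ_r>z_\alpha$ gives a test of asymptotic size $\alpha$. All $np$ laws may be different, they may be discrete, and no convergence of the traces of the $\bG_{k,i}$ is needed. For continuous entries, \eqref{eq:Vlower} below gives $\tr(\bV^r)\ge(4/9)^r-o(1)$, and $(4/9)^r$ is the i.i.d.\ value. So heterogeneity can only increase the limiting null variance, in agreement with the excess of rejections reported in \cite{SB}.
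\end{remark}

\section{Test of Independence}\label{sec:test}

\noindent Under the alternative,
\begin{equation}\label{eq:model}
X_{ki}=\xi_{ki}+\vep\,v_kf_i,\qquad \vep^2=\lambda/\sqrt{np}.
\end{equation}
The vector $v\in\{-1,1\}^p$ is unknown, the variables $\xi_{ki}$ and $f_i$ are all independent, and $\lambda=\lambda_n$ stays in a compact subset of $(0,\infty)$. Write $Q_v$ for the law of $X$. Loadings of unequal size can be absorbed into the scale of the noise, since rescaling a row preserves $\cP$.
\vskip 3pt
\noindent\textbf{Assumption F1}: The densities $g_{ki}$ of the $\xi_{ki}$ belong to a fixed tight family of positive even $C^2$ densities with $|(\log g)''|\le\kappa$.
\vskip 3pt
\noindent\textbf{Assumption F2}: The $f_i$ have a fixed symmetric sub-Gaussian law of variance one. Either $p/n\to0$, or $f_i=\pm1$ and $p/n$ is unrestricted.
\vskip 3pt
\noindent Assumption F1 allows Gaussian, logistic, Student and Cauchy entries side by side, with scales in a compact subset of $(0,\infty)$. Fix $\alpha\in(0,1)$. The optimal power is
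\[
\beta_n=\sup\Big\{\min_v\bE_{Q_v}\phi\ :\ 0\le\phi\le1,\ \ \bE_P\phi\le\alpha\ \text{ for all }P\in\cP\Big\}.
\]
The level constraint is imposed at every $n$, over all of $\cP$.

\begin{remark}
Some condition like Assumption 2 is necessary. Each $Q_v$ is a mixture of laws with independent entries, so under Assumption 1 alone the optimal power would be $\alpha$.
\end{remark}

\subsection{Detection threshold and optimal power}

\noindent Let $\psi_{ki}=-g_{ki}'/g_{ki}$ and $y_{kj}(x)=\int\Sg(x-t)g_{kj}(t)\,dt$. Define
\[
I_{ki}=\int\psi_{ki}^2\,g_{ki},\qquad
J_{ki}=\min_{c\in\mathbb R^n}\int\Big(\psi_{ki}-\sum_jc_jy_{kj}\Big)^2g_{ki},\qquad
\bA=\vep^2(I_{ki}),\qquad \bB=\vep^2(J_{ki}).
\]
Integration by parts gives $\int\psi_{ki}y_{kj}g_{ki}=d_{kij}:=2\int g_{ki}g_{kj}$. Hence
\[
J_{ki}=I_{ki}-d_{ki}^\top\bG_{k,i}^{+}d_{ki},\qquad d_{ki}=(d_{kij})_{j\le n},
\]
where $\bG_{k,i}$ is computed for the noise array and $+$ denotes the Moore--Penrose inverse. For a matrix or a number $\bM$, let
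\[
\Lambda_R(\bM)=\sum_{r=2}^R\frac{\tr(\bM\bM^\top)^r}{2r},\qquad \Lambda=\Lambda_\infty .
\]
Let $P_*\in\cP$ be the product of the $np$ marginal laws of $Q_v$. It does not depend on $v$.

\begin{theorem}\label{thm:threshold}
Suppose Assumptions F1 and F2 hold.
\begin{enumerate}
\item[(a)] If $\liminf\|\bA\|\ge1$, then $\beta_n\to1$.
\item[(b)] If $\limsup\|\bA\|<1$, then $\limsup\beta_n<1$. Even when $\cP$ is replaced by the single law $P_*$, the optimal power is $\Phi(\sqrt{\Lambda(\bA)}-z_\alpha)+o(1)$.
\end{enumerate}
\end{theorem}

\noindent For the exact power we consider noise that falls into clusters, in an arbitrary pattern. This restricts the alternative only.
\vskip 3pt
\noindent\textbf{Assumption C}: The $g_{ki}$ belong to a fixed finite set. There is $c>0$ such that a density which occurs in a row occurs in it at least $cn$ times.

\begin{theorem}\label{thm:power}
Suppose Assumptions F1, F2 and C hold. Then
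\[
\beta_n-\Phi(\sigma_n-z_\alpha)\to0,\qquad
\sigma_n^2=\sum_{r=2}^\infty\frac{\tr(\bA\bA^\top)^r-\tr(\bB\bB^\top)^r}{2r}.
\]
Here $\sigma_n^2=\Lambda(\bA)-\Lambda(\bB)$ if $\|\bA\|<1$, and $\sigma_n^2=\infty$ otherwise.
\end{theorem}

\begin{remark}
The optimal tests are constructed in Section~\ref{sec:attain}. Like Neyman--Pearson tests, they are tuned to the alternative, that is, to $\lambda$ and the $g_{ki}$. Their level does not depend on the tuning being correct. We do not treat asymmetric noise, several factors, or non-binary factors outside the regime $p/n\to0$ of \cite{SB}.
\end{remark}

\noindent The statistics $Z_r$ need no knowledge of the noise. To describe their power, compute $\bV$ for the noise array and let $\bH$ have entries $H_{kl}=2p^{-1}n^{-2}\sum_{i,j}d_{kij}d_{lij}$.

\begin{theorem}\label{thm:kendall}
Suppose Assumptions F1 and F2 hold, and let $\mu_r=\lambda^r\tr(\bH^r)/\{2r\tr(\bV^r)\}^{1/2}$. Under $Q_v$, for every fixed $R$, the vector $(Z_r-\mu_r)_{2\le r\le R}$ converges in distribution to a standard normal vector. No restriction on $\|\bA\|$ is needed.
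\end{theorem}

\subsection{IID noise}

\begin{cor}\label{cor:iid}
Suppose Assumptions F1 and F2 hold, $\lambda$ is fixed, and all $g_{ki}$ equal a fixed density $g$ with Fisher information $I$. Put $\theta=\lambda I$ and $e_g=12(\int g^2)^2/I$. Then $\beta_n\to1$ if $\theta\ge1$, and
\[
\beta_n\to\Phi\Big(\sqrt{\Lambda(\theta)-\Lambda((1-e_g)\theta)}-z_\alpha\Big)\qquad\text{if }\theta<1.
\]
For $\theta<1$, this equals the limiting optimal power with known marginals if and only if $g$ is logistic. The supremum of the limiting powers of the tests based on finite combinations $\sum_ra_rZ_r$ is $\Phi(\sqrt{\Lambda(e_g\theta)}-z_\alpha)$.
\end{cor}

\noindent Indeed, if $G$ is the distribution function of $g$, then $y_{kj}=2G-1$ has variance $1/3$. So $J_{ki}=(1-e_g)I$ and $\mu_r=(e_g\theta)^r/\sqrt{2r}$. Also, $e_g=1$ means that $-g'=c(2G-1)g$, that is, $g=cG(1-G)$. This is the logistic equation.

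The number $e_g$ is the classical efficiency of the Wilcoxon test. Measure information by the square of the shift inside $\Phi$. Since $\Lambda(t\theta)\le t^4\Lambda(\theta)$ for $t\le1$, the best valid test keeps at least the fraction $1-(1-e_g)^4$ of the information available with known marginals. The Kendall tests keep at most $e_g^4$. Both bounds are sharp as $\theta\to0$.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Noise & $e_g$ & Best valid test: $1-(1-e_g)^4$ & Kendall tests: $e_g^4$\\
\hline
Logistic & $1$ & $1$ & $1$\\
Gaussian & $3/\pi$ & $0.999996$ & $0.832$\\
Cauchy & $6/\pi^2$ & $0.976$ & $0.137$\\
\hline
\end{tabular}
\end{center}

\subsection{Examples}

\begin{example}
Take the noise of \cite[Example 1]{SB}. It is Cauchy, with scales alternating between $1$ and $20$ in odd rows and between $30$ and $10$ in even rows. Assumptions F1 and C hold. A Cauchy law of scale $t$ has Fisher information $1/(2t^2)$, so for fixed $\lambda$,
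\[
\|\bA\|\to\frac\lambda2\left\|\begin{pmatrix}1/2&1/800\\1/1800&1/200\end{pmatrix}\right\|.
\]
The smallest consistently detectable signal is $\lambda\approx4$.
\end{example}

\begin{example}\label{ex:cont}
Let $\xi_{ki}\sim N(0,t_i^2)$ with $t_i=1+i/n$, and fix $\lambda$. Then $\bA$ has rank one and $\|\bA\|\to\theta=\lambda\sqrt{7/24}$. Assumption C fails, but we show in Section~\ref{sec:finish} that $\beta_n\to\Phi(\sqrt{\Lambda(\theta)}-z_\alpha)$. So the loss found for i.i.d.\ Gaussian noise disappears when the noise is this heterogeneous.
\end{example}

\section{Technical details}\label{sec:proofs}

\noindent Constants $c,C>0$ do not depend on $n$ and may change from line to line. Every assertion can be checked along subsequences, so we assume when convenient that bounded sequences of numbers converge. On matrices of bounded Frobenius norm, $\Lambda_R$ is Lipschitz in that norm. If moreover $\|\bM\|\le\rho<1$, then $\Lambda(\bM)-\Lambda_R(\bM)=O(\rho^{2R})$. Hence $\Lambda$ is bounded and uniformly continuous on such sets.

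\subsection{Cycle sums}

\noindent Fix $b\ge1$ and choose $m=\lfloor n/b\rfloor$ disjoint blocks of $b$ columns. The \emph{cell} $e=(k,u)$ consists of the entries of row $k$ in block $u$. We regard the $N=pm$ cells as the edges of the complete bipartite graph on rows and blocks. A cycle $\gamma$ of order $r(\gamma)=r\ge2$ visits distinct rows and distinct blocks in an order $k_1,u_1,\dots,k_r,u_r,k_1$. Each cycle has $2r$ such descriptions.

Suppose the cells are independent. A \emph{cycle sum} is a variable $W=\sum_{\gamma:\,r(\gamma)\le R}W_\gamma$, with $R$ fixed, such that $W_\gamma$ is a function of the cells of $\gamma$, integrates to zero in each of them, and satisfies $\|W_\gamma\|_q\le C_qN^{-r(\gamma)/2}$ for every $q$. Terms that belong to different cycles are orthogonal.

Call a tuple of cycles \emph{covered} if each edge of each member lies in another member. Call it \emph{paired} if it splits into pairs of equal cycles and different pairs have no common vertex.

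\begin{lemma}\label{lem:count}
(a) For fixed orders $r_1,\dots,r_q$, the number of covered tuples that are not paired is $o(N^{(r_1+\dots+r_q)/2})$.

(b) Each joint moment of finitely many cycle sums differs by $o(1)$ from that of a centred normal vector with the same covariance matrix.
\end{lemma}

\begin{proof}
Let $t=\sum_jr_j$. In a covered tuple every vertex used lies on at least two members. So at most $t/2$ rows and at most $t/2$ blocks are used. If some vertex lies on three members, one of these bounds improves to $(t-1)/2$. There are $O(N^{t/2}\min(p,m)^{-1/2})$ such tuples.

Otherwise every vertex lies on exactly two members. Suppose $\gamma$ and $\gamma'$ share a vertex. The two edges of $\gamma$ at this vertex can be covered only by $\gamma'$, so the neighbouring vertices are shared as well. Going round $\gamma$ gives $\gamma=\gamma'$, and the tuple is paired. This proves (a).

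For (b), expand the moment. Tuples that are not covered contribute zero. By (a) and H\"older's inequality, covered tuples that are not paired contribute $o(1)$. For a paired tuple the expectation factorizes over the pairs. By (a), dropping the requirement that the pairs be disjoint changes the sum of these products by $o(1)$. The result is Wick's formula.
\end{proof}

\subsection{Proof of Theorem \ref{thm:null}}\label{sec:pfnull}

\subsubsection{Hoeffding's decomposition of $U_r$}
\noindent Put $G_i(k,l)=n^{-1}\sum_jY_{k,i,j}Y_{l,i,j}$. For distinct rows $\mathbf k=(k_1,\dots,k_r)$, let $U_{\mathbf k}$ be the average of the product in \eqref{eq:U} over distinct column indices. Let
\[
\hat U_{\mathbf k}=n^{-r}\sum_{i_1,\dots,i_r}^*\prod_{a=1}^r2G_{i_a}(k_a,k_{a+1}),\qquad
\hat U_r=(n/p)^{r/2}\sum_{\mathbf k}^*\hat U_{\mathbf k}.
\]
With $q_a(i,j)=Y_{k_a,i,j}Y_{k_{a+1},i,j}$, write for $i\ne j$
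\[
s_{k_aij}s_{k_{a+1}ij}=q_a(i,j)+q_a(j,i)+\tilde q_a(i,j).
\]
By Assumptions 1 and 2, $q_a(i,j)$ is a centred function of column $i$, and $\tilde q_a(i,j)$ has conditional mean zero given either of its two columns.

Expand the product over $a$. A term with $t$ factors $\tilde q$ depends on $r+t$ columns and integrates to zero in each. It is therefore orthogonal to all other such terms except the $O(n^{r-t})$ that depend on the same columns. So the part of $U_{\mathbf k}$ with a given $t$ has variance $O(n^{-4r}n^{2r}n^{r-t})=O(n^{-r-t})$. The part with $t=0$ differs from $\hat U_{\mathbf k}$ only in the normalization and in the distinctness of the $j$'s. The difference is a sum, over distinct $i_1,\dots,i_r$, of terms of size $O(n^{-r-1})$ that integrate to zero in each of these columns. Hence $\bE(U_{\mathbf k}-\hat U_{\mathbf k})^2=O(n^{-r-1})$.

Row $k_a$ enters each term of $U_{\mathbf k}$ through two signs that involve four distinct columns. So $U_{\mathbf k}$ integrates to zero in each of its rows, and the same holds for $\hat U_{\mathbf k}$. Tuples with different sets of rows thus give orthogonal differences, and
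\begin{equation}\label{eq:hajek}
\bE(U_r-\hat U_r)^2\le C(n/p)^rp^rn^{-r-1}=C/n.
\end{equation}
The $\hat U_r$ are mutually orthogonal cycle sums with $b=1$. Since $\bE G_i(k,l)^2=n^{-2}\tr(\bG_{k,i}\bG_{l,i})$ for $k\ne l$, we have $\Var\hat U_r=2r\tr(\bV^r)+o(1)$.

\subsubsection{The variance and its estimator}
\noindent Let $k\ne l$. Given column $i$, the quantity $n^{-1}\sum_js_{kij}s_{lij}$ is an average of independent bounded variables, with mean $G_i(k,l)+O(1/n)$. The $G_i(k,l)$ are bounded and independent over $i$. Therefore $\|\hat V_{kl}-V_{kl}\|_2\le C/(p\sqrt n)$. All entries of both matrices lie in $[0,4/p]$, so
\begin{equation}\label{eq:Vhat}
\bE\|\hat\bV-\bV\|_F^2\le C(n^{-1}+p^{-1}),
\end{equation}
and $\tr(\hat\bV^r)-\tr(\bV^r)\to0$ in probability for $r\ge2$.

The matrix $\bV$ is a Gram matrix, so $\tr(\bV^r)\ge\|\bV\|^r$. Let $\zeta_1,\zeta_2,\zeta_3$ be i.i.d.\ with distribution function $n^{-1}\sum_iF_{ki}$. Averaging over the three choices of the repeated variable gives
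\[
n^{-3}\sum_i\mathbf 1^\top\bG_{k,i}\mathbf 1=\bE\Sg(\zeta_1-\zeta_2)\Sg(\zeta_1-\zeta_3)
=\tfrac13\bP(\text{the $\zeta$'s are not all equal})\ge\frac{n-1}{3n}\bE T_{kk}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Vlower}
\|\bV\|\ge\frac{\mathbf 1^\top\bV\mathbf 1}p=\frac4n\sum_i\Big\|\frac1{pn}\sum_k\bG_{k,i}\Big\|_F^2
\ge4\Big(\frac1{pn^3}\sum_{k,i}\mathbf 1^\top\bG_{k,i}\mathbf 1\Big)^2
\ge\frac49\Big(\frac{n-1}{np}\bE\tr\bT\Big)^2 .
\end{equation}
This is bounded away from zero by Assumption 3. Lemma~\ref{lem:count}(b) and Slutsky's lemma complete the proof. \qed

\subsection{Likelihood ratios}

\noindent From now on Assumptions F1 and F2 hold. Let $Q=2^{-p}\sum_vQ_v$. Changing the sign of a row preserves $\cP$ and $P_*$, and it changes the corresponding coordinate of $v$. Averaging a test over these changes shows that $\min_v\bE_{Q_v}\phi$ may be replaced by $\bE_Q\phi$ in the definition of $\beta_n$.

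When $p/n\to0$, we condition each $f_i$ on $|f_i|\le\log n$. This changes $Q$ and $P_*$ by $o(1)$ in total variation. The factors remain symmetric and uniformly sub-Gaussian, with variance $1+o(1)$. Write $\bar g_{ki}(x)=\bE g_{ki}(x-\vep f_1)$ for the marginal densities of $P_*$, and $\bE_*$ for expectation under $P_*$.

Drop the indices $k,i$ and put $\ell_s(x)=g(x-s)/g(x)$. Taylor's formula gives $|\log\ell_s-s\psi|\le\kappa s^2/2$. Since $\int\ell_sg=1$, it follows that $\int e^{s\psi}g\le e^{\kappa s^2/2}$. In particular $I\le\kappa$. With $\bar\ell=\bar g/g$, we obtain, uniformly over the family and for large $n$,
\begin{equation}\label{eq:taylor}
\|\ell_s-1-s\psi\|_{L^q(g)}\le C_qs^2\quad(|s|\le1),\qquad
\|\bar\ell-1\|_{L^q(g)}\le C_q\vep^2,\qquad \bar\ell\ge\tfrac12 .
\end{equation}
The last bound follows from Jensen's inequality. Also $|\log g(x)-\log g(0)|\le\kappa x^2/2$. Together with tightness, this shows that $g$ and $\bar g$ are bounded below on compact sets, uniformly over the family.

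For an array $x=(x_{ki})$ of random variables, let $x_{k,u}=(x_{ki})_{i\in u}$ and define
\[
S_R(x)=\sum_{\gamma:\,r(\gamma)\le R}S_\gamma(x),\qquad
S_\gamma(x)=\vep^{2r}\prod_{a=1}^r\langle x_{k_a,u_a},x_{k_{a+1},u_a}\rangle .
\]
We identify an array of functions $(h_{ki})$ with the array $(h_{ki}(X_{ki}))$. If $x,x'$ are arrays of odd functions with uniformly bounded moments of each order, then $S_R(x)$ and $S_R(x')$ are cycle sums under $P_*$, and
\begin{equation}\label{eq:cov}
\Cov_*(S_R(x),S_R(x'))=\Lambda_R(\bA_{x,x'})+o(1),\qquad \bA_{x,x'}=\vep^2(\bE_*x_{ki}x'_{ki}).
\end{equation}
Indeed, the covariance is the expansion of $\Lambda_R(\bA_{x,x'})$ without the terms that repeat a row or a block or use a leftover column. Those terms total $O(p^{-1}+m^{-1})$. Note that $\|\bA_{\psi,\psi}-\bA\|_F\to0$.

For a uniformly bounded array $h$ of odd functions, let $P_h$ be the mixture of the product densities
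\begin{equation}\label{eq:Ph}
\prod_{k,i}\big(1+\vep v_k\zeta_ih_{ki}(x_{ki})\big)\,\bar g_{ki}(x_{ki})
\end{equation}
over independent uniform signs $v_k,\zeta_i$. In the next two lemmas, $(L,x)$ is either $(dQ/dP_*,\psi)$ or $(dP_h/dP_*,h)$, and we assume that $\limsup\|\bA_{x,x}\|<1$.

\begin{lemma}\label{lem:second}
$\bE_*L^2\le\exp\Lambda(\bA_{x,x})+o(1)$. In particular, the law with density $L$ is contiguous to $P_*$.
\end{lemma}

\begin{proof}
Consider $Q$. Let $(v,f)$ and $(v',f')$ be independent copies of the latent variables, and put $\eta_k=v_kv_k'$. The function $\ell_s^-=(\ell_s-\ell_{-s})/2$ is odd in $x$ and in $s$. The function $\ell_s^+=(\ell_s+\ell_{-s})/2-\bar\ell$ is even in both. For the entry $(k,i)$ put
\[
a_{ki}^\pm=\int\ell^\pm_{\vep f_i}\,\ell^\pm_{\vep f_i'}\,\bar\ell^{\,-1}g .
\]
Then $\bE_*L^2=\bE\prod_{k,i}(1+a_{ki}^++\eta_ka_{ki}^-)$, and $\bE a_{ki}^+=0$. With $\tau_i=1+f_i^2+f_i'^2$, \eqref{eq:taylor} gives
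\[
|a_{ki}^+|\le C\vep^4\tau_i^2,\qquad |a_{ki}^-|\le C\vep^2\tau_i,\qquad
|a_{ki}^--\vep^2I_{ki}f_if_i'|\le C\vep^3\tau_i^2 .
\]
Since $\vep^2\tau_i\to0$ uniformly, expansion of the logarithm bounds the product over column $i$ by $\exp(\Xi_i+\Theta_i)$, where
\[
\Xi_i=\sum_k\eta_ka_{ki}^-,\qquad
\Theta_i=\sum_k\big(a_{ki}^+-\tfrac12(a_{ki}^-)^2\big)+Cp\vep^6\tau_i^3 .
\]
Here $\Xi_i$ is odd and $\Theta_i$ is even in $f_i$. Also $|\Theta_i|\le C\tau_i^2/n\le\delta_n$ for a deterministic $\delta_n\to0$. We claim that, given $\eta$,
\begin{equation}\label{eq:column}
\bE e^{\Xi_i+\Theta_i}=\bE\big[e^{\Theta_i}\cosh\Xi_i\big]
\le\exp\big(\bE\Theta_i+\tfrac12\bE[\omega_i\Xi_i^2]+O(n^{-2})\big),
\end{equation}
where $\omega_i>0$ does not depend on $\eta$ and tends to one in $L^2$. For binary factors $\Theta_i$ and $\Xi_i^2$ are constants, so we may take $\omega_i=1$. If $p/n\to0$, use $\cosh t\le1+\frac12t^2e^{|t|}$ and take $\omega_i=\exp(\delta_n+Cp\vep^2\tau_i)$. This tends to one in $L^2$ because $p\vep^2=\lambda\sqrt{p/n}\to0$.

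The matrix $\bM$ with entries $M_{kl}=\sum_i\bE[\omega_ia_{ki}^-a_{li}^-]$ is positive semidefinite, and $M_{kl}=(\bA\bA^\top)_{kl}+o(1/p)$ uniformly. Moreover $\sum_i\bE\Theta_i=-\frac12\tr\bM+o(1)$. For a standard normal vector $\mathbf z$,
\[
\bE e^{\eta^\top\bM\eta/2}=\bE e^{\eta^\top\bM^{1/2}\mathbf z}\le\bE e^{\mathbf z^\top\bM\mathbf z/2}=\det(I-\bM)^{-1/2}.
\]
Multiplying \eqref{eq:column} over $i$ therefore gives
\[
\log\bE_*L^2\le\sum_{r\ge2}\frac{\tr\bM^r}{2r}+o(1)=\Lambda(\bA)+o(1).
\]
For $P_h$ the binary case applies, with $a_{ki}^+=0$ and $a_{ki}^-=\vep^2\zeta_i\zeta_i'\bE_*h_{ki}^2$.
\end{proof}

\noindent Let $s_R=\lim_n\Lambda_R(\bA_{x,x})$. Let $H_j$ be the monic Hermite polynomials for $N(0,s_R)$. The polynomials $\pi_{R,K}=\sum_{j\le K}H_j/j!$ converge in $L^2(N(0,s_R))$ to $t\mapsto e^{t-s_R/2}$.

\begin{lemma}\label{lem:LR}
For any fixed $b$ and any choice of blocks,
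\[
\lim_{R\to\infty}\limsup_{K\to\infty}\limsup_{n\to\infty}\bE_*\big(L-\pi_{R,K}(S_R(x))\big)^2=0.
\]
If $\limsup\|\bA\|<1$, consider finitely many cycle sums $W$ for $P_*$, of orders at most $R$. Their joint moments under $Q$ agree, up to $o(1)$, with those of a normal vector that has the same covariances as under $P_*$ and has means $\Cov_*(W,S_R(\psi))$.
\end{lemma}

\begin{proof}
Write $S=S_R(x)$. Let $S^{(j)}$ be the sum of $S_{\gamma_1}\cdots S_{\gamma_j}$ over ordered $j$-tuples of vertex-disjoint cycles. No two cycles of such a tuple can be partners in a paired tuple. So Lemma~\ref{lem:count} gives $\bE_*S^{(j)}S^q\to0$ for $q<j$. It also shows that $\bE_*S^{(j)}S^j$, $\bE_*(S^{(j)})^2$ and $\bE_*H_j(S)^2$ all tend to $j!s_R^j$. Hence $\|S^{(j)}-H_j(S)\|_2\to0$.

Under $Q$, the conditional mean of $\psi_{ki}(X_{ki})$ given $(v,f)$ is
\[
v_k\int\psi_{ki}\ell_{\vep f_i}g_{ki}=v_k\big(\vep f_iI_{ki}+O(\vep^2f_i^2)\big).
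\]
Each $v_k$ occurs twice in a cycle, so $\bE_*LS_\gamma=\bE_*S_\gamma^2+o(N^{-r(\gamma)})$ uniformly. Under $P_h$ the same identity holds with no error term. Under both laws, vertex-disjoint cycles are independent. It follows that $\bE_*LS^{(j)}\to s_R^j$, and hence $\bE_*LH_j(S)\to s_R^j$. By Lemma~\ref{lem:second},
\[
\limsup_n\bE_*\big(L-\pi_{R,K}(S)\big)^2\le\exp\big(\lim_{R'\to\infty}s_{R'}\big)-\sum_{j\le K}s_R^j/j!.
\]
This proves the first assertion.

For the second, write a moment under $Q$ as $\bE_*[L\,\Pi]$, where $\Pi$ is a product of the cycle sums and is bounded in $L^2(P_*)$. Replace $L$ by $\pi_{R',K}(S_{R'}(\psi))$ with $R'\ge R$, apply Lemma~\ref{lem:count}(b), and let $K\to\infty$. The limit is a moment of a normal law tilted by $e^{S_{R'}-s_{R'}/2}$. Tilting shifts the means by the covariances with $S_{R'}$, and these do not depend on $R'\ge R$. Finally let $R'\to\infty$.
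\end{proof}

\subsection{A least favourable null}

\noindent For an array $h$ of odd functions put
\[
\varsigma_n(h)^2=\Lambda(\bA_{\psi,\psi})-2\Lambda(\bA_{\psi,h})+\Lambda(\bA_{h,h}).
\]

\begin{lemma}\label{lem:upper}
Let $\limsup\|\bA\|<1$. Every test of level $\alpha$ under $P_*$ has power at most $\Phi(\sqrt{\Lambda(\bA)}-z_\alpha)+o(1)$ under $Q$. If Assumption C holds, then $\beta_n\le\Phi(\sigma_n-z_\alpha)+o(1)$.
\end{lemma}

\begin{proof}
Let $\bar y_{kj}(x)=\int\Sg(x-t)\bar g_{kj}(t)\,dt$. Suppose that $h$ is odd and uniformly bounded, that $\bE_*h_{ki}^2\le I_{ki}+o(1)$ uniformly, and that
\begin{equation}\label{eq:orth}
\int h_{ki}\,\bar y_{kj}\,\bar g_{ki}=0\qquad\text{for all }k,i,j.
\end{equation}
We first show that each product law \eqref{eq:Ph} lies in $\cP$. Put $B(\mu,\nu)=\iint\Sg(x-t)\mu(x)\nu(t)\,dx\,dt$. Fix a row, drop its index, and let $t_i=\vep v_k\zeta_i$. Under \eqref{eq:Ph}, for $i\ne j$,
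\[
\bE s_{kij}=B(\bar g_i,\bar g_j)+t_iB(h_i\bar g_i,\bar g_j)-t_jB(h_j\bar g_j,\bar g_i)+t_it_jB(h_i\bar g_i,h_j\bar g_j).
\]
The reflection $(x,t)\mapsto(-x,-t)$ shows that $B$ vanishes on two even functions and on two odd functions. The middle terms vanish by \eqref{eq:orth}. So Assumption 2 holds exactly.

Let $L=dQ/dP_*$ and $L_0=dP_h/dP_*$. Every valid test has $\bE_*\phi L_0\le\alpha$. Hence, for each $t>0$,
\[
\bE_Q\phi\le t\alpha+\bE_*(L-tL_0)_+ .
\]
By Lemmas~\ref{lem:count} and \ref{lem:LR} and by \eqref{eq:cov}, the last term tends to
\[
\bE\big(e^{S-\Var S/2}-te^{S_0-\Var S_0/2}\big)_+,
\]
where $(S,S_0)$ is centred normal with $\Var(S-S_0)=\varsigma^2=\lim\varsigma_n(h)^2$. The two exponentials are probability densities. The logarithm of their ratio has law $N(\varsigma^2/2,\varsigma^2)$ under the first and $N(-\varsigma^2/2,\varsigma^2)$ under the second. For $t=\exp(\varsigma z_\alpha-\varsigma^2/2)$ the expectation therefore equals $\Phi(\varsigma-z_\alpha)-t\alpha$. Thus
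\begin{equation}\label{eq:upper}
\bE_Q\phi\le\Phi(\varsigma_n(h)-z_\alpha)+o(1).
\end{equation}
The choice $h=0$ has $P_h=P_*$ and gives the first assertion.

Now assume C. Let $\psi_{ki}^M(x)=\psi_{ki}(x)\mathbf 1\{|x|\le M\}$. Let $h_{ki}$ be the residual of $\psi_{ki}^M$ after projection in $L^2(\bar g_{ki})$ on the span of $\{\bar y_{kj}\}_{j\le n}$. It is odd and satisfies \eqref{eq:orth}, and $\bE_*h_{ki}^2\le I_{ki}+o(1)$.

Each $\bar y_{kj}$ is the convolution of $y_{kj}$ with the law of $\vep f_1$. So if a subfamily of $\{y_{kj}\}_j$ is a basis of their span, the corresponding $\bar y_{kj}$ span all the $\bar y_{kj}$. Their Gram matrix in $L^2(\bar g_{ki})$ converges to that of the basis in $L^2(g_{ki})$, which is nonsingular because $g_{ki}>0$. Only finitely many configurations of densities occur. Hence, for fixed $M$, the $h_{ki}$ are uniformly bounded, and they differ uniformly by $o(1)$ from the residuals of $\psi_{ki}^M$ on $\{y_{kj}\}_j$ in $L^2(g_{ki})$. As $n\to\infty$ and then $M\to\infty$, both $\bE_*h_{ki}^2$ and $\bE_*\psi_{ki}h_{ki}$ therefore approach $J_{ki}$ uniformly. So $\varsigma_n(h)^2$ approaches $\Lambda(\bA)-\Lambda(\bB)$, and \eqref{eq:upper} completes the proof.
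\end{proof}

\subsection{Validity over the whole null}

\noindent The next lemma combines Stein's method with a cutoff built from discrete derivatives of all orders. Cutoffs of a similar kind are used for polynomial threshold functions in \cite{Kane,KM}.

Fix a finite set $\Omega$, an integer $d$ and $c>0$. For each $n$, let $\mu$ be a product law on $\Omega^N$ whose marginals give mass at least $c$ to every point. Let $E_e$ denote integration of coordinate $e$ under $\mu$, and put $\Delta_e=1-E_e$.

\begin{lemma}\label{lem:guard}
Let $W=\sum_eW_e$, where each $W_e$ is a sum of functions of at most $d$ coordinates. Suppose that, for constants $s>0$ and $s'\ge0$, the vector
\[
F=\Big(\sum_eW_e\Delta_eW-s,\ \ \sum_eW_e^2-s',\ \ \big((\Delta_eW)^2\big)_{e\le N}\Big)
\]
satisfies $\bE_\mu|F|^2\to0$. Then there are functions $\chi:\Omega^N\to[0,1]$ with $\mu(\chi=1)\to1$ and
\[
\limsup_n\ \sup_P\ \bE_P\big[\chi\,\mathbf 1\{W>\sqrt s\,z_\alpha\}\big]\le\alpha .
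\]
The supremum is over all laws $P$ under which each $W_e$ has conditional mean zero given the coordinates other than $e$.
\end{lemma}

\begin{proof}
Choose $\delta=\delta_n>0$ with $\delta\to0$ and $\bE_\mu|F|^2\le\delta^4$, and put $\rho=\delta^{-1/(4d)}$. For a set $A$ of coordinates let $\Delta_A=\prod_{e\in A}\Delta_e$. Then $\Delta_AF=0$ when $|A|>2d$. For $x\in\Omega^N$, let $D_A(x)$ be the function
\[
z\mapsto\rho^{|A|}(\Delta_AF)(z,x_{A^c}),\qquad z\in\Omega^A,
\]
regarded as an element of $L^2$ of the marginal of $\mu$ on $\Omega^A$. Let $D(x)=(D_A(x))_A$, an element of the orthogonal sum of these spaces. The component $A=\emptyset$ gives $|F|\le\|D\|$. In terms of the Hoeffding components $F_B$ of $F$,
\begin{equation}\label{eq:Dsmall}
\bE_\mu\|D\|^2=\sum_{|B|\le2d}(1+\rho^2)^{|B|}\bE_\mu|F_B|^2=O(\delta^3).
\end{equation}
If $e\in A$, then $D_A$ does not depend on $x_e$. If $e\notin A$, the lower bound on the atoms gives $\|\Delta_eD_A(x)\|^2\le c^{-1}\rho^{-2}\|D_{A\cup\{e\}}(x)\|^2$. Summing, we get at \emph{every} point of $\Omega^N$
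\begin{equation}\label{eq:self}
\sum_e\|D-E_eD\|^2\le2d\,c^{-1}\rho^{-2}\|D\|^2 .
\end{equation}

Let $\vartheta(t)=\min\{1,(2-t)_+\}$, $\chi=\vartheta(\|D\|/\delta)$ and $\chi^e=\vartheta(\|E_eD\|/\delta)$. By \eqref{eq:Dsmall}, $\mu(\chi=1)\to1$. For large $n$, \eqref{eq:self} gives $\|E_eD\|\ge\|D\|/2$. So $\chi$ and all $\chi^e$ vanish outside the set $\{\|D\|\le4\delta\}$. On this set,
\begin{equation}\label{eq:good}
\sum_eW_e\Delta_eW=s+O(\delta),\qquad \sum_eW_e^2\le C,\qquad
\sum_e(\Delta_eW)^4\le16\delta^2,\qquad \sum_e(\chi-\chi^e)^2\le C\rho^{-2}.
\end{equation}

Fix $\alpha'\in(\alpha,1)$. Choose a smooth Lipschitz function $\varphi\ge\mathbf 1_{(\sqrt sz_\alpha,\infty)}$ with mean $\alpha'$ under $N(0,s)$. Stein's equation $su'(t)-tu(t)=\varphi(t)-\alpha'$ has a solution with $u,u',u''$ bounded \cite[Lemma 2.4]{CGS}. Since $\chi^eu(E_eW)$ does not depend on coordinate $e$, we have $\bE_P[W_e\chi^eu(E_eW)]=0$. Therefore
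\[
\bE_P[\chi Wu(W)]=\bE_P\Big[\chi\sum_eW_e\big(u(W)-u(E_eW)\big)\Big]+\bE_P\Big[\sum_eW_e(\chi-\chi^e)u(E_eW)\Big].
\]
By Taylor's formula, the Cauchy--Schwarz inequality and \eqref{eq:good}, the first term is $s\,\bE_P[\chi u'(W)]+O(\delta)$ and the second is $O(1/\rho)$, uniformly in $P$. Hence $\bE_P[\chi\varphi(W)]=\alpha'\bE_P\chi+o(1)\le\alpha'+o(1)$. Now let $\alpha'\downarrow\alpha$.
\end{proof}

\subsection{Construction of the optimal test}\label{sec:attain}

\begin{lemma}\label{lem:lower}
Let $h_{ki}=\psi_{ki}-n^{-1}\sum_jc_{kij}y_{kj}$, where the numbers $c_{kij}$ are uniformly bounded and $\int h_{ki}^2g_{ki}\le I_{ki}$. If $\limsup\|\bA\|<1$ and $\liminf\varsigma_n(h)>0$, then
\[
\beta_n\ge\Phi\Big(\frac{\Lambda(\bA)-\Lambda(\bA_{\psi,h})}{\varsigma_n(h)}-z_\alpha\Big)-o(1).
\]
\end{lemma}

\begin{proof}
Fix large integers $R$ and $b$ and a small $\eta>0$.

\emph{Step 1: the statistic.} The $\psi_{ki}$ are odd and $\kappa$-Lipschitz, they have bounded fourth moments, and their densities form a tight family. So there are a fixed partition of $\mathbb R$ into finitely many nondegenerate intervals and uniformly bounded functions $\tilde\psi_{ki}$, constant on each interval and odd away from the endpoints, with $\|\tilde\psi_{ki}-\psi_{ki}\|_2\le\eta$ under $P_*$ for large $n$.

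Break ties by independent uniform variables attached to the entries, and let $\tilde s_{kij}$ be the resulting signs. They have mean zero under every $P\in\cP$. For $i$ in block $u$, define
\[
w_{ki}=\frac1{b-1}\sum_{j\in u,\,j\ne i}c_{kij}\tilde s_{kij},\qquad
W=S_R(\tilde\psi)-S_R(\tilde\psi-w).
\]
Under $P_*$, $W$ is a cycle sum.

\emph{Step 2: choice of the blocks.} In this step the constants do not depend on $b$ or $\eta$. Choose the blocks uniformly at random. Given that $i$ lies in a block, the other members of the block are a simple random sample from the remaining columns. So, given the data, $w_{ki}$ has mean $(n-1)^{-1}\sum_{j\ne i}c_{kij}\tilde s_{kij}$ and variance $O(1/b)$. This mean equals $(\psi_{ki}-h_{ki})(X_{ki})+o(1)$ in $L^2(P_*)$. Hence some deterministic choice of blocks satisfies
\[
\frac1{np}\sum_{k,i}\bE_*(\tilde\psi_{ki}-w_{ki}-h_{ki})^2\le C(\eta^2+b^{-1})+o(1),
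\]
where $i$ runs over the columns in the blocks. We fix such a choice.

For $a\in\mathbb R^b$, changing entry $j$ of a cell changes $\langle a,w_{k,u}\rangle$ by at most $C(|a_j|+b^{-1}\sum_i|a_i|)$. By the Efron--Stein inequality, the covariance matrix of $w_{k,u}$ has norm at most $C$. The same bound holds for the cell vectors of $\psi$, $\tilde\psi$ and $h$, whose coordinates are independent.

Let $(x,x')$ be $(\tilde\psi,\psi)$ or $(\tilde\psi-w,h)$, and replace $x$ by $x'$ in $S_\gamma$ one cell at a time. In each resulting product the $r$ scalar products are independent. The one that contains $x_e-x_e'$ has second moment at most $C\bE_*|x_e-x_e'|^2$, and each of the others has second moment at most $Cb$. At most $N^{r-1}$ cycles of order $r$ contain $e$, and $\vep^{4r}(bN)^{r-1}\le C/(np)$. By orthogonality,
\[
\bE_*\big(S_R(x)-S_R(x')\big)^2\le\frac C{np}\sum_e\bE_*|x_e-x_e'|^2 .
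\]
Consequently
\begin{equation}\label{eq:approx}
\big\|W-\big(S_R(\psi)-S_R(h)\big)\big\|_2\le C(\eta+b^{-1/2})+o(1).
\end{equation}
By \eqref{eq:cov}, $s=\lim\Var_*W$ is positive if $R$ is large and then $\eta$ and $1/b$ are small.

\emph{Step 3: the level.} Record for each cell the interval that contains each entry, together with the order of its $b$ entries after ties are broken. The possible records form a fixed finite set $\Omega$. Each has $P_*$-probability at least some $c>0$, because the densities are uniformly bounded below on compact sets. The statistic $W$ is a function of the records. Let $\mu$ be their joint law under $P_*$.

The term $S_\gamma(x)$ is linear in each cell vector. Telescoping therefore gives
\[
W_\gamma=S_\gamma(\tilde\psi)-S_\gamma(\tilde\psi-w)=\sum_{e\in\gamma}W_{\gamma,e},
\]
where $W_{\gamma,e}$ is $S_\gamma$ evaluated with $w$ on the cell $e$ and with $\tilde\psi$ or $\tilde\psi-w$ on each other cell. Put $W_e=\sum_{\gamma\ni e}W_{\gamma,e}$. Under any $P\in\cP$ the cells are independent and $\bE_Pw_e=0$. So $W_e$ has conditional mean zero given the other cells, whatever the means of the $\tilde\psi_{ki}$ may be.

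We check the hypothesis of Lemma~\ref{lem:guard}. Under $\mu$, each $W_{\gamma,e}$ is $O(N^{-r(\gamma)/2})$ and integrates to zero in every cell of $\gamma$. Thus $\Delta_eW=\sum_{\gamma\ni e}W_\gamma$, and
\[
\bE_*\sum_eW_e\Delta_eW=\Var_*W\to s,\qquad
\bE_*\sum_eW_e^2=\sum_\gamma\sum_{e\in\gamma}\bE_*W_{\gamma,e}^2=O(1).
\]
Let $s'$ be the limit of the second quantity.

The variance of each of these two sums expands over quadruples $(\gamma_1,\dots,\gamma_4)$ in which $\gamma_1,\gamma_2$ share an edge and $\gamma_3,\gamma_4$ share an edge. A quadruple contributes boundedly many covariances between a product of terms of $\gamma_1,\gamma_2$ and a product of terms of $\gamma_3,\gamma_4$. These vanish if the quadruple is not covered. They also vanish if it is paired, since then $\gamma_1=\gamma_2$ is disjoint from $\gamma_3=\gamma_4$. By Lemma~\ref{lem:count}(a), both variances tend to zero. Four cycles with a common edge are never paired, so $\bE_*\sum_e(\Delta_eW)^4\to0$ as well.

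Lemma~\ref{lem:guard} now shows that the test $\chi\mathbf 1\{W>\sqrt sz_\alpha\}$, averaged over the tie-breaking variables, has size at most $\alpha+o(1)$ uniformly over $\cP$. After multiplication by a factor that tends to one, it has level $\alpha$ for every $n$.

\emph{Step 4: the power.} By contiguity, $Q(\chi=1)\to1$. By Lemma~\ref{lem:LR}, the power is
\[
\Phi\big(\Cov_*(W,S_R(\psi))/\sqrt s-z_\alpha\big)+o(1).
\]
Use \eqref{eq:approx} and \eqref{eq:cov}, let $\eta\to0$ and $b\to\infty$, and then let $R\to\infty$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:threshold} and \ref{thm:power}}\label{sec:finish}

\noindent\textbf{Proof of Theorem \ref{thm:threshold}}. The upper bound in (b) is Lemma~\ref{lem:upper}. For the null $P_*$ it is approached, as $R\to\infty$, by rejecting for large $S_R(\psi)$. This follows from Lemmas~\ref{lem:count} and \ref{lem:LR}.

For (a), put $y_k=n^{-1}\sum_jy_{kj}$. The lower bound on the densities gives $\int\psi_{ki}y_kg_{ki}=n^{-1}\sum_jd_{kij}\ge c_0>0$. Hence $c_0^2/\kappa\le\int y_k^2g_{ki}\le1$ and $I_{ki}\ge c_0^2$. Let $h_{ki}$ be the residual of $\psi_{ki}$ after projection on $y_k$ in $L^2(g_{ki})$. The coefficient of $y_k$ is bounded, and with $c_1=c_0^2/\kappa$,
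\begin{equation}\label{eq:gap}
0\le J_{ki}\le\int h_{ki}^2g_{ki}=\int\psi_{ki}h_{ki}g_{ki}\le I_{ki}-c_0^2\le(1-c_1)I_{ki}.
\end{equation}
The traces in $\Lambda$ are increasing in the entries of a nonnegative matrix, and $\|\bA\|\ge c_0^2\lambda$. So whenever $\limsup\|\bA\|<1$, Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:crude}
\beta_n\ge\Phi\Big(\sqrt{c_1\Lambda(\|\bA\|)}-z_\alpha\Big)-o(1).
\end{equation}

Now let $\liminf\|\bA\|\ge1$ and fix $\rho\in(0,1)$. Deleting one row changes $\|\bA\|$ by $O(p^{-1/2})$. So we can choose $p'$ such that the first $p'$ rows of $\bA$ form a matrix whose norm tends to $\rho$. That norm is at most $\kappa\lambda\sqrt{p'/p}$, whence $p'\ge cp$. The first $p'$ rows of $X$ thus satisfy all our assumptions, and a test that is valid for them is valid for $\cP$. By \eqref{eq:crude}, $\liminf\beta_n\ge\Phi(\sqrt{c_1\Lambda(\rho)}-z_\alpha)$. Let $\rho\uparrow1$. \qed
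\vskip 5pt

\noindent\textbf{Proof of Theorem \ref{thm:power}}. By \eqref{eq:gap}, $\sigma_n^2\ge c_1\Lambda(\|\bA\|)$. So $\sigma_n$ is bounded away from zero, and it is infinite when $\|\bA\|\ge1$. We may assume that $\|\bA\|$ converges. If the limit is at least one, then $\sigma_n\to\infty$, and $\beta_n\to1$ by Theorem~\ref{thm:threshold}.

Otherwise the upper bound is Lemma~\ref{lem:upper}. For the lower bound, let $h_{ki}$ be the residual that defines $J_{ki}$. By Assumption C, $\psi_{ki}-h_{ki}$ is a combination of the distinct functions among $\{y_{kj}\}_j$, with coefficients taken from a fixed finite set. Spread each coefficient evenly over the at least $cn$ columns that carry its function. This represents $h$ as in Lemma~\ref{lem:lower}, with bounded $c_{kij}$. Both $\bA_{\psi,h}$ and $\bA_{h,h}$ equal $\bB+o(1)$ in Frobenius norm. So the lemma gives $\beta_n\ge\Phi(\sigma_n-z_\alpha)-o(1)$. \qed
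\vskip 5pt

\noindent\textbf{Verification of Example \ref{ex:cont}}. By Theorem~\ref{thm:threshold} we may assume $\theta<1$, and only the lower bound is needed. Let $\nu=N(0,4)$, and let $q\in L^2(\nu)$ be orthogonal to $2\Phi(ax)-1$ for all $a\in[1/2,1]$. The inner product is analytic in $a>0$, so it vanishes for all $a>0$. Dividing by $a$ and letting $a\downarrow0$ shows that $q$ is orthogonal to the function $x$. Thus $x$ lies in the closed span of these functions.

Each of them is uniformly approximated by an average of the $y_{kj}$ over a positive fraction of the columns. Also $\psi_{ki}(x)=x/t_i^2$, and each $g_{ki}$ is at most twice the density of $\nu$. So bounded coefficients $c_{kij}$ can make $\max_{k,i}\int h_{ki}^2g_{ki}$ as small as we wish. Lemma~\ref{lem:lower} gives the claim.

\subsection{Proof of Theorem \ref{thm:kendall}}

\noindent The $Z_r$ do not change when a row changes sign, so we may work under $Q$. Take $b=1$ and define $\hat U_r$ as in Section~\ref{sec:pfnull}, for the null law $P_*$. By \eqref{eq:taylor}, the matrices $\bV$ for $P_*$ and for the noise array differ by $o(1)$ in Frobenius norm. For $k\ne l$,
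\[
\bE_*\big[G_i(k,l)\psi_{ki}\psi_{li}\big]=n^{-1}\sum_jd_{kij}d_{lij}+o(1)
\]
uniformly. Hence $\Cov_*(\hat U_r,S_R(\psi))=\lambda^r\tr(\bH^r)+o(1)$.

Since $Q$ need not be contiguous to $P_*$, we work with subsets of the rows. Fix a moment order $j\ge1$, and split the rows into $q$ groups of nearly equal size. The rows of $\bA$ in any $jR$ groups form a matrix of norm at most $C\sqrt{jR/q}$. Fix $q$ so that this is less than $1/2$. Then Lemmas~\ref{lem:second} and \ref{lem:LR} apply to the data in any $jR$ groups.

Split each $\hat U_r$ into finitely many cycle sums, according to the set of groups that a cycle meets. A product of $j$ such pieces involves at most $jR$ groups. By Lemma~\ref{lem:LR}, its expectation under $Q$ is the corresponding moment of a shifted normal vector, up to $o(1)$. The shift of a piece is its covariance with $S_R(\psi)$, which is the same for the subarray as for the whole array. Summing over the pieces shows that the joint moments of the $\hat U_r$ are asymptotically those of independent normal variables with means $\lambda^r\tr(\bH^r)$ and variances $2r\tr(\bV^r)$.

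Split $U_r-\hat U_r$ and $\|\hat\bV-\bV\|_F^2$ in the same way. The proofs of \eqref{eq:hajek} and \eqref{eq:Vhat} show that each piece tends to zero in $P_*$-probability. By contiguity on the groups involved, it also tends to zero in $Q$-probability. The bound \eqref{eq:Vlower} and Slutsky's lemma complete the proof. \qed

\end{document}
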